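Claude

*Autonomous unpublished manuscript*

UDC 517.98, 510.52

# THE OUTCOME OF THE CQ METHOD FOR POSITIVE SEMIDEFINITE MATRIX COMPLETION CANNOT BE DECIDED IN ELEMENTARY TIME

**Abstract.** The CQ method completes a partially observed positive semidefinite matrix by projecting in turn onto the data constraints and onto the semidefinite cone. It converges whenever a completion exists, but convergence theory does not say which completion is returned. We prove that exact information of this kind cannot be obtained in elementary time. Consider feasible instances with rational data and observed diagonal, and run the method from zero in exact arithmetic. Each of the following questions is then TOWER-hard: whether a given missing entry of the limit is zero, whether the limit has rank at most $r$, and whether the error is $O(k^{-1/2})$. Hence no algorithm answers any of them in time bounded by a fixed tower of exponentials. This lower bound is unconditional. The hard instances are large and have no positive definite completion.

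**Key words:** *CQ method, split feasibility, matrix completion, alternating projections, non-elementary complexity*

**2020 Mathematical Subject Classification:** *47H09, 47J26, 90C22, 68Q17*

## 1. Introduction.

Let $B$ be a linear map between Euclidean spaces, and let $C$ and $Q$ be closed convex sets. The split feasibility problem asks for a point $z\in C$ with $Bz\in Q$. Byrne's CQ method [6] solves it by the iteration

$$z_{k+1}=P_C\big(z_k+\gamma B^*(P_Q-I)Bz_k\big). \tag{1}$$

Cegielski, Reich and Zalas [7] analyzed this method through the regularity of the Landweber transform. Gautam and Vineet [13] considered it for generalized averaged nonexpansive operators and applied it to matrix completion. In the positive semidefinite (PSD) case, their iteration, started from zero, is

$$Z_0=0,\qquad Z_{k+1}=P_{\mathcal C}P_{\mathcal D}Z_k. \tag{2}$$

Here $\mathcal C$ is the PSD cone, $\mathcal D$ is the set of symmetric matrices that agree with the observed entries, and the norm is the Frobenius norm. If $\mathcal C\cap\mathcal D\ne\varnothing$, then $Z_k$ converges to some completion $Z_\infty$.

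One would like to know which completion this is, whether it has low rank, and how fast it is approached. For the rate there are upper bounds in terms of the singularity degree [10], [21]. Tanigawa [22] studied that degree for completion problems, and Ochiai, Sekiguchi and Waki [18] found exact rates in small dimensions. Less is known about the limit. Negative results on variational descriptions were obtained for cycles of periodic projections [1] and for the output of gradient descent [9]. The closest earlier complexity result is due to Chatziafratis, Roughgarden and Wang [8]. They showed that online gradient descent, cycling through a list of losses, can encode polynomial-space computations.

This paper considers three questions about (2), for feasible instances with rational data and observed diagonal.

* **(Q1)** Is a given missing entry of $Z_\infty$ equal to zero?
* **(Q2)** Is $\operatorname{rank}Z_\infty\leqslant r$, for a given integer $r$?
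* **(Q3)** Is $\|Z_k-Z_\infty\|=O(k^{-1/2})$?

We prove that each of them is TOWER-hard under elementary reductions (Theorem 4). Thus none can be decided in exponential time, in doubly exponential time, or in time given by any fixed number of iterated exponentials. We know of no earlier lower bound of this strength for a convex projection or gradient method.

The difficulty belongs to the iteration itself. Dykstra's method [5] uses the same two projections and converges to the nearest completion. For that matrix, (Q1) and (Q2) are first-order sentences over the reals, and so they are decidable in elementary time [2]. Our theorem is a worst-case statement about exact questions. It does not concern random instances or approximation to a practical tolerance.

The proof uses two features of the iteration. When the steps are very short, it follows gradient curves that evaluate arithmetic operations, exponentials and logarithms. Since the number of steps between two events is an integer, it can also detect the fractional part of a computed number. One such fractional part encodes a very long computation.

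The paper is organized as follows. Section 2 collects facts on Landweber iterations and elementary functions. Section 3 constructs matrix inequalities that record a number of steps. Section 4 shows how the iteration evaluates programs. Section 5 proves the lower bound for split feasibility problems with a semidefinite constraint. Section 6 embeds these problems exactly into matrix completion.

## 2. Preliminaries.

This section fixes the class of iterations that we use and encodes a bounded halting problem in one real number.

### 2.1. Landweber iterations for matrix inequalities.

We write $X_+$ for the positive part of a symmetric matrix $X$.

**Definition 1.** *A system is an affine map $A(z)=A_0+\sum_{i=1}^{\nu}z^iA_i$ into block-diagonal symmetric matrices, with rational coefficients and $A_0\preceq0$, together with a starting point $z_0$. The coordinates of $z_0$ are polynomials with rational coefficients in the step size $\gamma$. A point $z$ is feasible if $A(z)\preceq0$.*

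Take $Bz=\sum z^iA_i$, $C=\mathbb R^\nu$ and $Q=\{Y:Y\preceq-A_0\}$. Then (1) becomes

$$z_{k+1}=z_k-\gamma B^*\big(A(z_k)_+\big)=z_k-\gamma\nabla f(z_k),\qquad f(z)=\tfrac12\|A(z)_+\|^2. \tag{3}$$

A block is *inactive* at a point if it is negative semidefinite there. It then contributes nothing to the step. A rational number $\gamma>0$ is *admissible* if

$$\gamma\Big(\nu+\sum_{i=1}^\nu\|A_i\|^2\Big)\leqslant\gamma_*, \tag{4}$$

where $\gamma_*\leqslant1/100$ is a sufficiently small absolute constant. Whenever we build a system from parts, $\gamma$ is assumed admissible for the whole system, and hence for every part.

The following facts about gradient descent are standard; see [3] and [4, Lemma 3.5].

**Lemma 1.** *For admissible $\gamma$, the sequence (3) converges to a feasible point $z_\infty$. The numbers $f(z_k)$ and $\|z_{k+1}-z_k\|$ do not increase. For every feasible $\bar z$,*

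$$\|z_{k+1}-\bar z\|^2+2\gamma f(z_{k+1})\leqslant\|z_k-\bar z\|^2 .$$

*In particular, $\|z_k\|\leqslant\|z_0\|$ and $f(z_k)\leqslant\|z_0\|^2/(2\gamma k)$.*

### 2.2. Elementary functions and programs.

Let $\operatorname{tow}(0)=1$ and $\operatorname{tow}(n+1)=2^{\operatorname{tow}(n)}$. A function or relation is *elementary* if it is computable in time bounded by a fixed number of iterated exponentials of the input length. The class TOWER consists of the problems decidable in time $\operatorname{tow}(g(N))$ on inputs of length $N$, with $g$ elementary. Hardness refers to elementary reductions, and a TOWER-hard problem is not elementary [20].

For $e\leqslant n$, put $\chi(e,n)=1$ if the Turing machine with index $e$ halts on the empty tape within $\operatorname{tow}(n)$ steps, and $\chi(e,n)=0$ otherwise. Computing $\chi$ is TOWER-hard, even if $n$ must exceed a fixed constant. Indeed, given an input to a problem in TOWER, let machine $e$ run the decision procedure on that input and loop if it rejects. An elementary choice of $n$ then suffices.

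We use the following bounded form of the Davis–Putnam–Robinson–Matiyasevich theorem. It holds because that theorem is provable in $I\Delta_0+\exp$ [11], whose provably total functions are elementary; see also [14].

**Theorem 1.** *For every elementary relation $R\subseteq\mathbb N^2$ there are an integer polynomial $P$ and an elementary function $g$ with the following property. The equation $P(e,T,x)=0$ has a solution $x\in\mathbb N^d$ if and only if $(e,T)\in R$, and in that case it has one with $\max_ix_i\leqslant g(e,T)$.*

**Definition 2.** *A program of length $\ell\geqslant1$ is a list of $\ell$ instructions. Each forms a new value from $1$, the real inputs and earlier values by one of the operations*

$$a+b,\qquad a-b,\qquad ab,\qquad 1/a,\qquad \exp(-a),\qquad\log(1+a).$$

*The last value is the output. A run is $M$-bounded if all inputs and values have modulus at most $M$, and all arguments of the last three operations are at least $1/M$.*

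The next lemma combines three known devices: packing the values of a polynomial into geometric sums [16], [17], comparing binary digits through binomial coefficients [15], and reading a binomial coefficient as a digit [19].

**Lemma 2.** *There is an absolute constant $c$ with the following property. For $n\geqslant\max(e,c)$ one can construct, in elementary time, a program with input $\gamma$ and output $(2\gamma y)^{1/3}$, where $\operatorname{tow}(n)\leqslant y\leqslant\operatorname{tow}(n+c)$ and*

$$y=y_0+\tfrac12\chi(e,n)+\vartheta,\qquad y_0\in\mathbb N,\quad 0.01\leqslant\vartheta\leqslant0.02. \tag{5}$$

*The run is $\operatorname{tow}(n+c)$-bounded whenever $1/\operatorname{tow}(n)\leqslant\gamma\leqslant1$.*

**Proof.** Apply Theorem 1 to the relation "machine $e$ halts within $T$ steps", and put $T=\operatorname{tow}(n)$. For a suitable absolute $c_1$, the number $K=\operatorname{tow}(n+c_1)$ exceeds $g(e,T)$, and $P(e,T,x)^2\leqslant2^K$ on $\{0,\dots,K-1\}^d$. Summing over this box, define

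$$a=\sum_x\big(2^K-1+P(e,T,x)^2\big)\Lambda^{[x]},\qquad b=\sum_x2^K\Lambda^{[x]},$$

where $\Lambda=2^{K+1}$ and $[x]=\sum_ix_iK^{i-1}$. Each coefficient in $a$ is less than $\Lambda$, and its binary digit of weight $2^K$ is $1$ exactly when $P(e,T,x)\ne0$. By Lucas' theorem, $\binom ab$ is even if and only if $\chi(e,n)=1$.

Put $X=2^{a+6}$ and

$$y=K+\frac{(1+X)^a}{2X^b}+\frac12+\frac1{100}.$$

Expand $(1+X)^a$. The terms of degree greater than $b$ contribute integers. The term of degree $b$ contributes $\frac12\binom ab$. The remaining terms contribute a number in $[0,1/128]$. This proves (5).

A program computes powers by means of $\log$ and $\exp$. After expanding $P^2$, the numbers $a$ and $b$ are fixed polynomials in $e$, $T$, $2^K$ and the sums

$$\sum_{x<K}x^jt^x=\Big(t\frac d{dt}\Big)^j\frac{t^K-1}{t-1},\qquad t=\Lambda^{K^{i-1}}.$$

Each such sum is a fixed polynomial in $t$, $K$, $t^K$ and $1/(t-1)$. Hence $O(n)$ instructions produce $e,T,K$, and a fixed number of further instructions produce the output. The bounds follow. □

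## 3. Counting the steps of the iteration.

In this section we construct a system in which a geometrically decaying variable is stopped at a prescribed moment. Its final value records an integer.

A *clock* is a variable $s$ with starting value $1$, together with the block

$$\begin{pmatrix}0&s\\ s&-1\end{pmatrix}. \tag{6}$$

This standard degenerate inequality contributes $V(s)=\frac18(\sqrt{1+4s^2}-1)^2$ to $f$. We have $V'(s)=2s^3+O(s^5)$. On $[0,1]$ we also have $V(s)\geqslant s^4/8$ and $s^3/2\leqslant V'(s)\leqslant2s^3$. An undisturbed clock takes the values $\sigma_0=1$, $\sigma_{k+1}=\sigma_k-\gamma V'(\sigma_k)$. Therefore

$$\sigma_k\geqslant(1-2\gamma)^k,\qquad 1+\gamma k\leqslant\sigma_k^{-2}\leqslant1+5\gamma k. \tag{7}$$

We extend $\sigma$ to real arguments by linear interpolation.

**Definition 3.** *A system delivers a vector $a$ in a group of variables $x$, at time $K$ and with margin $\rho\geqslant\|a\|$, if:*

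*(i) $\|x_k\|\leqslant2\gamma\sigma_k$ for $k\leqslant K$, and $x_K=a$;*

*(ii) for $k\geqslant K$, every block containing a variable of $x$ is inactive at $z_k$, and remains inactive if $x_k$ is replaced by any vector of norm at most $\rho$.*

**Remark 1.** Suppose that we attach new blocks involving $x$ and new variables. Assume that the new blocks containing $x$ are inactive before time $K$. Assume also that, from time $K$ on, iteration (3) for the new blocks alone keeps $\|x\|\leqslant\rho$. Then, in the combined system, the old variables other than $x$ move as before. From time $K$ on, $x$ and the new variables follow the iteration for the new blocks alone. This follows from (ii) by induction on $k$. The same holds when blocks are attached to several disjoint systems.

Suppose that a pair is delivered in variables $(\mathsf q,\mathsf p)$. A *stopwatch* of weight $c\in[1,2]\cap\mathbb Q$ and index $j\in\{0,\dots,11\}$ consists of a new clock $s$, new variables $g\in\mathbb R$ and $x=(x^1,x^2)$, and the blocks

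$$c\begin{pmatrix}x^1-g&x^2\\ x^2&-x^1-g\end{pmatrix},\qquad \begin{pmatrix}\mathsf q-s-g&\mathsf p\\ \mathsf p&-1-j\mathsf p\end{pmatrix}. \tag{8}$$

The starting values are $g_0=-2\gamma$ and $x_0=\gamma(1,\gamma)$. Fix $\eta=10^{-3}$.

**Proposition 1.** *Let a system deliver $(q,p)$ with margin $5\|(q,p)\|$, where $0<q\leqslant\gamma$ and $0\leqslant p\leqslant\sqrt q$. Attach a stopwatch, and define $\lambda$, $\theta$ and $\kappa$ by*

$$\lambda=1-2\gamma c^2,\qquad\theta=q+\frac{p^2}{1+jp}=\sigma(\kappa).$$

*Then the resulting system delivers $\gamma\lambda^E(1,\gamma)$ in $x$, at a time not exceeding $\kappa+3$ and with margin $q^6$. The real number $E$ satisfies*

$$\lfloor\kappa-\eta\rfloor\leqslant E-2\leqslant\lfloor\kappa+\eta\rfloor,\qquad\lambda^E\leqslant2^{-1/q}. \tag{9}$$

**Proof.** All smallness conditions below follow from $q\leqslant\gamma\leqslant\gamma_*$. Note that $q\leqslant\theta\leqslant2q$, and put $v=2\gamma\theta^3$.

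The first block in (8) has eigenvalues $c(\pm\|x\|-g)$. At each step it multiplies $x$ by a factor in $[\lambda,1]$. It is inactive if $g\geqslant\|x\|$. If $g\leqslant-\|x\|$, it multiplies both $x$ and $g$ by $\lambda$. The coefficient matrix of $g$ is negative semidefinite, so $g$ never decreases.

For small $\mathsf p$, the second block is inactive exactly when

$$b:=\mathsf q+\frac{\mathsf p^2}{1+j\mathsf p}-s-g\leqslant0.$$

If $b>0$, its positive part $Y$ satisfies $\|Y\|\leqslant b$ and $Y_{11}\geqslant b/2$. Indeed, the block equals $b\,e_1e_1^T$ minus a PSD matrix of rank one. Both the kernel of that matrix and the top eigenvector of the block make an angle $O(|\mathsf p|)$ with $e_1$.

Let $N$ be the first index with $b_N>0$. For $k\leqslant N$ we have $s_k=\sigma_k$ and $(g_k,x_k)=\lambda^k(g_0,x_0)$. Up to the delivery time of $(q,p)$, Definition 3(i) and (7) give $b_k\leqslant(6\gamma-1)\sigma_k<0$. From then until time $N$,

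$$b_k=\theta-\sigma_k+2\gamma\lambda^k .$$

This is negative while $\sigma_k\geqslant2\theta$. Once $\sigma_k<2\theta$, (7) gives

$$\lambda^k\leqslant\exp(-2\gamma k)\leqslant\exp\Big(\frac25-\frac1{10\theta^2}\Big)\leqslant2^{-1/q}\leqslant q^7. \tag{10}$$

Near time $\kappa$, the steps of $\sigma$ have length $v(1+O(\theta^2))$. It follows that $\kappa-\eta<N\leqslant\lfloor\kappa\rfloor+1$ and

$$|b_N-v(N-\kappa)|\leqslant\eta v/2. \tag{11}$$

At step $N$, the second block changes $b$ by at most $20\gamma b_N\leqslant b_N$. The clock increases $b$ by almost $v$, and the first block changes it by at most $2\gamma\lambda^N$. Hence $v/2\leqslant b_{N+1}\leqslant4v$. Consequently,

$$g_{N+2}\geqslant\gamma v/4-2\gamma\lambda^N\geqslant q^6 .$$

From time $N+2$ on, the first block is therefore inactive whenever $\|x\|\leqslant q^6$. So $x$ stays equal to $\lambda^Ex_0$, with $N+1\leqslant E\leqslant N+2$. If $b_N\geqslant\eta v/2$, then already $g_{N+1}\geqslant\|x_{N+1}\|$, and $E=N+1$.

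Suppose that $\kappa$ has distance at least $\eta$ from $\mathbb Z$. Then $N=\lfloor\kappa\rfloor+1$, and (11) gives $E=\lfloor\kappa\rfloor+2$. Otherwise $|\kappa-k_*|<\eta$ for an integer $k_*$. Then either $N=k_*$, or $N=k_*+1$ and $b_N\geqslant v/2$. In both cases $k_*+1\leqslant E\leqslant k_*+2$. Together with (10), this proves (9). Condition (i) of Definition 3 follows from (7).

It remains to check the margin required in Remark 1. From time $N+2$ on, only the clock and the second block act on $(\mathsf q,\mathsf p,s,g)$. The point $(q,p,0,\theta)$ is feasible for these two blocks, and it lies within $2\theta$ of the iterate at time $N+2$. By Lemma 1, $(\mathsf q,\mathsf p)$ stays within $2\theta\leqslant4q$ of $(q,p)$. The same is true during the two preceding steps. □

## 4. Evaluation of programs.

In this section we first evaluate a program by a sequence of gradient curves, and then make iteration (3) follow those curves.

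Throughout, $M$ is a number with $M\geqslant1/\gamma$ and $M\geqslant\ell$. The letter $C$ and the constants in $O(\cdot)$ are bounded by fixed elementary functions of $M$. "Sufficiently small" means less than the reciprocal of such a function.

### 4.1. Gradient curves.

The *basic functions* of a vector $\xi$ are the following, for any choice of distinct coordinates $\xi_1,\xi_2,\xi_3$:

$$|\xi_1\pm\xi_2|,\qquad\psi_h=(\xi_1+r-\zeta)_+\quad(h=0,2),$$

where $\zeta=\xi_2+h\xi_1$ and $r=\sqrt{\zeta^2+\xi_3^2}$. They are nonnegative, convex, positively homogeneous and $4$-Lipschitz. Each is the largest eigenvalue of a symmetric matrix of integer linear forms. For $\psi_h$ this matrix is

$$(0)\oplus\begin{pmatrix}\xi_1&\xi_3\\ \xi_3&\xi_1-2\zeta\end{pmatrix}.$$

To *apply* a basic function $\phi$ means to follow $\dot\xi=-\nabla\phi(\xi)$ until $\phi=0$, and to rest afterwards. This does not increase $\|\xi\|$, and it commutes with positive scaling.

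**Lemma 3.** *Apply $\psi_h$ to $(b,1,\rho)$, where $0\leqslant b\leqslant2M$ and $|\rho|$ is sufficiently small. The motion stops at time $b+O(\rho^2)$, and the final point satisfies:*

*(i) $\xi_1=-\rho^2/2+O(\rho^4)$, if $h=0$ and $b=0$;*

*(ii) $\xi_3=\rho\exp(-b)+O(|\rho|^3)$, if $h=0$;*

*(iii) $\xi_2=1+\dfrac{\rho^2\log(1+2b)}{4(1+2b)}+O(\rho^4)$, if $h=2$.*

**Proof.** Put $d=1-\zeta/r=\xi_3^2/(r(r+\zeta))$. While $\psi_h>0$,

$$\dot\xi_1=-1+hd,\qquad\dot\xi_2=d,\qquad\dot\xi_3=-\xi_3/r .$$

As long as $\zeta\geqslant1/2$, we have $|\xi_3|\leqslant|\rho|$, $0\leqslant d\leqslant2\rho^2$, $\xi_2\geqslant1$ and $\xi_1\geqslant\zeta-r\geqslant-\rho^2$. Hence $\zeta\geqslant1-2\rho^2$ throughout.

At time $\tau$ we therefore have $\xi_1=b-\tau+O(\rho^2)$ and $r=1+h(b-\tau)+O(\rho^2)$. This gives the stopping time. Integrating the third equation gives (ii). Statement (i) follows from (ii), because $\xi_1=\zeta-r$ at the end. For $h=2$, up to factors $1+O(\rho^2)$,

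$$\xi_3^2=\rho^2\,\frac{1+2(b-\tau)}{1+2b},\qquad d=\frac{\rho^2}{2(1+2b)(1+2(b-\tau))}.$$

Integrating $d$ gives (iii). □

**Lemma 4.** *From a program of length $\ell$ one can construct, in elementary time, basic functions $\phi_1,\dots,\phi_m$ with the following property. Let the run on inputs $a_1,a_2,\dots$ be $M$-bounded, with output $o$. Let $\xi$ consist of $U,u,ua_1,ua_2,\dots$ and zeros, where $U>0$, $\delta^3\leqslant u/U\leqslant\delta$, and $\delta>0$ is sufficiently small. Apply $\phi_1,\dots,\phi_m$ in turn. Each motion lasts time $O(U)$. At the end, two designated coordinates, initially zero, equal*

$$u_*\quad\text{and}\quad u_*(o+O(\delta)),\qquad\text{where } u_*\geqslant U\delta^{9\ell+4}.$$

**Proof.** Applying $|\xi_1-\xi_2|$ replaces two coordinates by their mean. Applying $|\xi_1+\xi_2|$ sends $(a,0)$ to $(a/2,-a/2)$. With a supply of zero coordinates, we can therefore perform any rational linear map exactly, up to a positive factor common to all results. In particular, we can copy coordinates before using them. We apply such a factor to all coordinates still in use, and suppress it in the notation. Over the whole program these factors cost only a constant.

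Say that numbers $a_i$ are *stored at scale* $(U,u)$ if some coordinates equal $U$, $u$ and $u\tilde a_i$, where $\tilde a_i=a_i+O(\delta)$ and $\delta^3/C\leqslant u/U\leqslant C\delta$. Put $a_0=\tilde a_0=1$. Sums and differences are linear operations. We treat the other instructions in turn.

*Products.* Apply $\psi_0$ to $(0,U,u(\tilde a_i\pm\tilde a_j))$. By Lemma 3(i) and polarization, we obtain

$$\frac{u^2}{2U}\big(\tilde a_i\tilde a_j+O(\delta^2)\big).$$

Let $u'$ be the result for $i=j=0$. All products $a_ia_j$, including the numbers $a_i$ themselves, are now stored at scale $(u,u')$. Each remaining operation begins with this product step. Let $a$ be its argument.

*Reciprocal.* Use the coordinate that stores $a$ at scale $(u,u')$ in place of $u'$. The coordinates that stored $aa_i$ and $1$ now store $a_i$ and $1/a$.

*Exponential.* Apply $\psi_0$ to $(u\tilde a,u,u')$. By Lemma 3(ii), this stores $\exp(-a)$ at scale $(u,u')$.

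*Logarithm.* Apply $\psi_2$ to $(u\tilde a/2,u,u')$, and subtract an exact copy of $u$ from the second coordinate. By Lemma 3(iii), the result is

$$\frac{u'^2}{2u}\Big(\frac{\log(1+a)}{2(1+a)}+O(\delta)\Big).$$

A second product step stores the old values at scale $(u',u'')$, with $u''=\frac{u'^2}{2u}(1+O(\delta^2))$. The displayed coordinate stores its quotient at that scale. A third product step multiplies the quotient by $2(1+a)$.

Each instruction amplifies earlier errors by at most a fixed power of $M$, so the final errors are $O(\delta)$. There are at most $3\ell$ product steps, and each multiplies $u$ by at least $\delta^3/C$. This gives the bound on $u_*$. A final copy writes the result into the designated coordinates. □

### 4.2. Passage to the iteration.

We now combine stopwatches with Lemma 4.

**Proposition 2.** *Let a system deliver $(q,p)$ with margin $5\|(q,p)\|$, where $q>0$ is sufficiently small and $0\leqslant p\leqslant Mq$. Take a program of length $\ell$, and put $\beta=1/(100\ell)$. Let $\lambda,\kappa_j,E_j$ be the numbers in Proposition 1 for the stopwatch of weight $1+2\beta$ and index $j$. Then*

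$$\kappa_j=\kappa_0+\frac{j}{2\gamma}\Big(\frac pq\Big)^3+O(q). \tag{12}$$

*Suppose that the run on the inputs $\gamma$ and $\lambda^{E_j-E_0}$, $1\leqslant j\leqslant11$, is $M$-bounded with output $o$. Then a larger system delivers a pair $(q',p')$ with margin $5\|(q',p')\|$, where*

$$0<q'\leqslant q,\qquad|p'/q'-o|\leqslant q .$$

*The larger system is constructed in elementary time from the given system and the program alone.*

**Proof.** The values of $\theta$ for the indices $0$ and $j$ differ by $jp^3(1+O(q))$. Between these values, the steps of $\sigma$ have length $2\gamma q^3(1+O(q))$. This proves (12).

*Step 1: construction.* Let $\phi_1,\dots,\phi_m$ be given by Lemma 4, and write $\phi_i=\lambda_{\max}(\Phi_i)$ with $\Phi_i$ linear. Put $\Phi_{m+1}=(0)$ and $\phi_{m+1}=0$. Attach each of the following stopwatches to its own copy of the given system.

* Take $m+1$ stopwatches of weight $1$ and index $0$. Call their variables $x^1$ by the names $t_1,\dots,t_{m+1}$. They deliver a common value $\varepsilon\leqslant2^{-1/q}$.
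* Take one stopwatch of weight $1+\beta$ and index $0$. Let $U$ be the value delivered in its variable $x^1$.
* Take twelve stopwatches of weight $1+2\beta$ and indices $0,\dots,11$. Among the values they deliver are $u=\gamma\lambda^{E_0}$, $u\gamma$ and $u\lambda^{E_j-E_0}$.

The variables holding the values listed in the last two items, together with new variables starting at zero, form $\xi$.

Put $\delta=\varepsilon^\beta$ and $\lambda_i=1-2\gamma(1+i\beta)^2$. For $i=0,1$, the ratio $\log(\lambda_{i+1}/\lambda_i)/\log\lambda_0$ lies in $[1.9\beta,2.1\beta]$. All the exponents $E$ equal $\kappa_0+O(1)$. Hence, for sufficiently small $q$,

$$\delta^3\leqslant U/\varepsilon\leqslant\delta,\qquad\delta^3\leqslant u/U\leqslant\delta .$$

Add a variable $t_0$ starting at zero, and put $w=(t_0,\dots,t_{m+1},\xi)$. Add a clock $s$ and the blocks of $\mathcal H(w)-sI$, where

$$\mathcal H(w)=\bigoplus_{i=1}^{m+1}\big(\Phi_i(\xi)+L_i(t_0+t_i)I\big),\qquad L_i=4^{m+3-i}.$$

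Write $H_i=\phi_i(\xi)+L_i(t_0+t_i)$ and $H=\max_iH_i=\lambda_{\max}(\mathcal H)$. Let $w^0$ be the value of $w$ after all deliveries.

*Step 2: a comparison curve.* We define a curve $w(\tau)$ starting at $w^0$, in $m+1$ phases. In phase $i$, we apply $\phi_i$ to $\xi$, while $t_0$ and $t_i$ decrease at speed $L_i$. For $i\leqslant m$, the phase ends when $H_i$ first equals $H_{i+1}$. The last phase never ends. Throughout, $\|\xi\|=O(\varepsilon\delta)$.

Let $c_i$ be the value of $\varepsilon+t_0$ at the start of phase $i$, so that $c_1=\varepsilon$. After $t_0$ has decreased by a further amount $\Delta$, we have

$$H_i=L_i(c_i-2\Delta)+O(\varepsilon\delta),\qquad H_l=L_l(c_i-\Delta)+O(\varepsilon\delta)\quad(l>i).$$

Thus phase $i\leqslant m$ ends at $\Delta=3c_i/7+O(\varepsilon\delta)$, and $c_{i+1}\geqslant c_i/2$. It lasts at least $\varepsilon/C$, which is enough to finish the motion in Lemma 4.

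These formulas also give $H_l\leqslant H_i$ during phase $i$ for $l>i$. For $l<i$, the same inequality holds at the start of the phase, by induction. It persists because

$$\dot H_l\leqslant-4L_i^2+16<-2L_i^2-16\leqslant\dot H_i .$$

Hence $H=H_i$ in phase $i$. So $H$ decreases along the curve, and $-\dot w\in\partial H(w)$ almost everywhere.

Let $h_*\geqslant\varepsilon/C$ be the value of $H$ at the start of the last phase. In that phase, every $H_l$ with $l\leqslant m$ decreases at least twice as fast as $H$. Therefore

$$H(w(\tau))\leqslant h_*/8\quad\Longrightarrow\quad H_l(w(\tau))\leqslant-3h_*/4\quad(l\leqslant m). \tag{13}$$

*Step 3: the iteration follows the curve.* Until all deliveries are complete, $\sigma_k\geqslant q/2$, and each coordinate of $w_k$ has modulus at most $2\gamma\sigma_k$. By (4), $H(w_k)\leqslant\sigma_k$ during this time. The blocks of $\mathcal H-sI$ are therefore inactive up to the last index $k_0$ with $\sigma_{k_0}\geqslant H(w^0)$. We have $\sigma_{k_0}=O(\varepsilon)$ and $k_0=O(\varepsilon^{-2})$.

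From time $k_0$, consider iteration (3) for these blocks and their clock alone. Its first step has length $O(\varepsilon^3)$. By Lemma 1, all later steps have length $O(\varepsilon^3)$, and $\|(w_k,s_k)\|=O(\varepsilon)$. The latter bound is smaller than the margins $q^6$. By Remark 1, this is the actual iteration.

Put $Y_k=(\mathcal H(w_k)-s_kI)_+$. Then

$$\alpha_k:=\gamma\operatorname{tr}Y_k=s_{k+1}-s_k+\gamma V'(s_k)=O(\varepsilon^3).$$

In particular, $H(w_k)\leqslant s_k+O(\varepsilon^3)$. If $\alpha_k=0$, then $w_{k+1}=w_k$. Otherwise $w_{k+1}=w_k-\alpha_kG_k$, where

$$\langle G_k,w\rangle=\langle Y_k,\mathcal H(w)\rangle/\operatorname{tr}Y_k .$$

We have $\|G_k\|=O(1)$, $\langle G_k,w\rangle\leqslant H(w)$ for all $w$, and $\langle G_k,w_k\rangle\geqslant s_k$.

Let $\tau_k=\sum_{k_0\leqslant l<k}\alpha_l$, and put $\tilde w(\tau)=w_k-(\tau-\tau_k)G_k$ on $[\tau_k,\tau_{k+1}]$. Almost everywhere on this interval,

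$$\langle G_k,\tilde w-w\rangle\geqslant H(\tilde w)-H(w)-O(\varepsilon^3),\qquad\langle\dot w,\tilde w-w\rangle\geqslant H(w)-H(\tilde w).$$

Adding these inequalities gives $\frac d{d\tau}\|\tilde w-w\|^2\leqslant C\varepsilon^3$. Hence $\|w_k-w(\tau_k)\|^2\leqslant C\varepsilon^3\tau_k$. Since $\|w(\tau)\|\geqslant|t_0(\tau)|\geqslant\tau$ and $\|w_k\|=O(\varepsilon)$, we obtain $\tau_k=O(\varepsilon)$. Thus

$$\|w_k-w(\tau_k)\|=O(\varepsilon^2)\qquad(k\geqslant k_0). \tag{14}$$

*Step 4: delivery.* By Lemma 1, $s_k^4\leqslant8V(s_k)\leqslant C\varepsilon^2/(k-k_0)$. So there is $K=O(\varepsilon^{-2})$ such that $|s_k|\leqslant h_*/10$ for $k\geqslant K$. For these $k$, (14) gives $H(w(\tau_k))\leqslant h_*/8$. Hence the curve is in its last phase, and (13) and (14) give

$$H_l(w_k)-s_k\leqslant-h_*/2\qquad(l\leqslant m).$$

The two designated coordinates of $\xi$ occur only in these $m$ blocks. They satisfy Definition 3(ii) with margin $h_*/10$. They are always $O(\varepsilon\delta)$, whereas $\sigma_K\geqslant\varepsilon/C$, so condition (i) holds too.

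By Lemma 4 and (14), their delivered values are

$$q'=u_*+O(\varepsilon^2),\qquad p'=u_*(o+O(\delta))+O(\varepsilon^2).$$

Here $\varepsilon^{1.16}\leqslant\varepsilon\delta^{9\ell+7}\leqslant u_*\leqslant C\varepsilon\delta$. Since $\delta\leqslant2^{-\beta/q}$, all the assertions follow for sufficiently small $q$. □

## 5. Split feasibility problem with a semidefinite constraint.

In this section we connect the preceding constructions. A chain of stopwatches supplies a very small number. One application of Proposition 2 computes the number in Lemma 2, and a second one tests the fractional part of $y$.

**Theorem 2.** *There is an absolute constant $n_0$ with the following property. For $n\geqslant\max(e,n_0)$ one can construct, in elementary time, three systems and an integer $d$. For each system and every admissible $\gamma\geqslant1/\operatorname{tow}(n)$, the equality $\chi(e,n)=0$ is equivalent to the corresponding statement below:*

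*(i) in the first system, a designated variable, which starts at zero, has limit zero;*

*(ii) in the second system, $\operatorname{rank}A(z_\infty)\leqslant d$;*

*(iii) in the third system, $\|z_k-z_\infty\|=O(k^{-1/2})$.*

**Proof.** Two variables with starting values $(\gamma,0)$ and no blocks deliver this pair at time zero. Attach $2n$ stopwatches of weight $1$ and index $0$, each to the pair delivered by the preceding one. By Proposition 1, the result delivers $(q,\gamma q)$ with margin $5\|(q,\gamma q)\|$, where

$$0<q\leqslant1/\operatorname{tow}(2n).$$

Below we take $M=\operatorname{tow}(n+c')$, with a sufficiently large absolute constant $c'$. For $n\geqslant n_0$, the number $q$ is then sufficiently small in the sense of Section 4.

Apply Proposition 2 with the program of Lemma 2, which ignores all inputs except $\gamma$. We obtain a pair $(q',p')$ with $0<q'\leqslant q$ and $|p'/q'-(2\gamma y)^{1/3}|\leqslant q$.

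Apply Proposition 2 again, now to $(q',p')$. Write $a_j=\lambda^{E_j-E_0}$, and use the fixed program that computes

$$o=\frac1{4\gamma^2}\sum_{j=0}^{9}\Big(\log\frac{a_{j+1}}{a_{j+2}}-\log\frac{a_j}{a_{j+1}}\Big)^2-3 .$$

By (12), $|\kappa_j-\kappa_0-jy|\leqslant\eta$. Hence (9) gives

$$\lfloor\kappa_0+jy-2\eta\rfloor\leqslant E_j-2\leqslant\lfloor\kappa_0+jy+2\eta\rfloor. \tag{15}$$

In particular, $|E_{j+1}-E_j-y|\leqslant2$, so the run is $M$-bounded. Moreover,

$$o=\Big(\frac{\log\lambda}{2\gamma}\Big)^2S-3,\qquad S=\sum_{j=0}^9(E_{j+2}-2E_{j+1}+E_j)^2,$$

and $1\leqslant|\log\lambda|/(2\gamma)\leqslant1.05$. Put $d_j=E_{j+1}-E_j-y_0$, so that $S=\sum(d_{j+1}-d_j)^2$.

Suppose that $\chi=0$. By (5), $\vartheta>4\eta$ and $11\vartheta+4\eta<1/2$. Hence (15) gives $d_j\geqslant0$ and $\sum d_j\leqslant1$. It follows that $S\leqslant2\sum d_j^2\leqslant2$, and $o<-1/2$.

Suppose that $\chi=1$. Consider the intervals

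$$[\kappa_0-2\eta,\ \kappa_0+5\vartheta+2\eta],\qquad[\kappa_0+6\vartheta-2\eta,\ \kappa_0+11\vartheta+2\eta].$$

They are disjoint and lie in an interval of length less than $1/2$. So one of them misses $\frac12\mathbb Z$; let $t$ be a point of it. For the six corresponding indices, (15) gives $E_j-2-jy_0=\lfloor t+j/2\rfloor$. Five consecutive numbers $d_j$ therefore alternate between $0$ and $1$. Thus $S\geqslant4$ and $o\geqslant1$.

We have obtained a system that delivers, in some variable $\mathsf p$, a negative number if $\chi=0$ and a positive number if $\chi=1$.

(i) Add a clock $s$, a variable $\omega$ starting at zero, and the scalar block $\mathsf p-s-\omega$. If $\chi=0$, this block is always inactive, so $\omega_k=0$ for all $k$. If $\chi=1$, it is active at some step, because $\sigma_k\to0$. Then $\omega$ becomes positive, and it never decreases.

(ii) Let $d$ be the order of the matrix $A$ of the first system. Add $d+1$ scalar blocks $-\omega$. They are always inactive. The rank at the limit is at most $d$ if $\omega_\infty=0$, and at least $d+1$ otherwise.

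(iii) We first show that the first system always has error $O(k^{-1/2})$. In this part of the proof, constants may depend on the system. Let $F$ be its feasible set. Consider the point at which all variables $g$ and $\omega$ equal $1$, all variables $t_0$ equal $-1$, and the others vanish. It is feasible, and all blocks except those of the clocks are negative definite there.

Let $z$ range over a bounded set. Setting all clocks to zero moves $z$ by $O(f(z)^{1/4})$. A further move of this order towards the point just described restores feasibility. Hence $\operatorname{dist}(z,F)=O(f(z)^{1/4})$. By Lemma 1, the numbers $r_k=\operatorname{dist}(z_k,F)^2$ satisfy $r_{k+1}+c\,r_{k+1}^2\leqslant r_k$ for some $c>0$. Thus $r_k=O(1/k)$, and $\|z_k-z_\infty\|\leqslant2\sqrt{r_k}=O(k^{-1/2})$.

To obtain the third system, add to the first a variable $\omega'$ starting at zero, and the blocks

$$\begin{pmatrix}-\omega'&\omega\\ \omega&-1\end{pmatrix},\qquad\begin{pmatrix}0&\omega'\\ \omega'&-1\end{pmatrix}.$$

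This is a degenerate chain of the kind used by Sturm [21]. It forces $\omega_\infty=\omega'_\infty=0$. If $\chi=0$, both variables remain zero, and the error is $O(k^{-1/2})$.

Let $\chi=1$, so that $\omega$ becomes positive at some step. The first new block has smallest eigenvalue at most $-1$. Its positive part $Y$ therefore satisfies $Y_{12}=\varrho\omega$ and $Y_{11}\geqslant\varrho(1-\omega')$ for some $\varrho\in[0,1]$. Hence

$$\omega_{k+1}\geqslant(1-2\gamma\varrho_k)\omega_k,\qquad\omega'_{k+1}\geqslant\omega'_k+\gamma\varrho_k(1-\omega'_k)-\gamma V'(\omega'_k).$$

If the error were $O(k^{-1/2})$, then $\sum|V'(\omega'_k)|<\infty$. The second inequality would give $\sum\varrho_k<\infty$, and the first would then give $\omega_\infty>0$. This is a contradiction. □

## 6. Matrix completion.

The variables that decide the answers in Theorem 2 are extremely small, so we transfer the theorem to matrix completion by an exact embedding.

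### 6.1. An exact embedding.

The construction reverses the usual symmetry reduction of semidefinite programs [12]. We build a symmetric completion problem in which a prescribed matrix inequality appears as one block.

**Theorem 3.** *From any system one can compute, in elementary time, an admissible step size $\gamma$, a feasible PSD completion problem with rational data and observed diagonal, an affine map $X$, and integers $r_0\geqslant0$, $r_1\geqslant1$, such that:*

*(i) the iterations (2) and (3) satisfy $P_{\mathcal D}Z_k=X(z_k-z_0)$ for all $k$;*

*(ii) each coordinate $v^i$ is the entry of $X(v)$ at a specified missing position;*

*(iii) $\operatorname{rank}Z_\infty=r_0+r_1\operatorname{rank}A(z_\infty)$.*

**Proof.** *Normalization.* Write

$$\big(-A(z_0+v)\big)\oplus\operatorname{diag}(R+v^i)=T_0+T(v),$$

with $T$ linear. Define the $d\times d$ matrix $S(v)=S_0+\sum v^iS_i$ by

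$$S(v)=(T_0+T(v))\oplus(T_0+R'I-T(v))\oplus(2R'I+T(v))\oplus(R'I-T(v)).$$

The matrices $S_1,\dots,S_\nu$ are distinct and do not depend on $\gamma$, $R$ or $R'$. They satisfy

$$\operatorname{tr}S_i=0,\qquad\langle S_0,S_i\rangle=0. \tag{16}$$

We will define $\gamma$ from $S_1,\dots,S_\nu$ alone. We then choose $R$ and $R'$ so large that all blocks added to $-A$ are positive definite on the ball $\|v\|\leqslant2\|z_0\|$. By Lemma 1, this ball contains all the points $z_k-z_0$.

*The missing positions.* Let $D$ be a common denominator of the entries of $S_1,\dots,S_\nu$. Let $J$ be an integer exceeding the moduli of all entries of the matrices $DS_i$. Consider the alphabet $\{\pm e_1,\dots,\pm e_d\}\times\mathbb Z_\nu$. Reading the indices $1,\dots,\nu$ cyclically, define the tables

$$n_i\big((a,r),(b,r')\big)=\begin{cases}J+D\,a^TS_{i+r}\,b,&r=r',\\0,&r\ne r'.\end{cases}$$

They are symmetric, have nonnegative integer entries, and have all row sums equal to $L=2dJ$.

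Let $W$ be the set of words of length $N=2d\nu L$ in which every letter occurs $L$ times. The rows and columns of our matrices are indexed by $W$. Put $G_i(\mathbf a,\mathbf b)=1$ if every pair of letters $(\alpha,\alpha')$ occurs exactly $n_i(\alpha,\alpha')$ times among the pairs $(\mathbf a_l,\mathbf b_l)$, $1\leqslant l\leqslant N$. Put $G_i(\mathbf a,\mathbf b)=0$ otherwise.

The matrices $G_i$ are symmetric, have zero diagonal, and have disjoint supports. Each row of $G_i$ contains

$$\Delta=(L!)^{2d\nu}\Big/\prod_{\alpha,\alpha'}n_i(\alpha,\alpha')!$$

ones. This number does not depend on $i$, because the tables are cyclic shifts of one another. The missing positions will be the union of the supports of the $G_i$.

*A homomorphism.* To the letter $(a,r)$ assign the vector $a$ if $r=0$, and the zero vector otherwise. Let $a_l\in\mathbb R^d$ be the vector assigned to $\mathbf a_l$. Every word satisfies $\sum_la_l=0$. By this identity and the symmetry between positions,

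$$\sum_{\mathbf a\in W}a_la_{l'}^T=\Gamma\Big(\delta_{ll'}-\frac1N\Big)I,\qquad\Gamma=\frac{2L|W|}{N-1}.$$

For a $d\times d$ matrix $Y$, define

$$\pi(Y)(\mathbf a,\mathbf b)=\frac1\Gamma\sum_la_l^TYb_l .$$

The preceding identities give $\pi(Y)\pi(Y')=\pi(YY')$, $\pi(Y^T)=\pi(Y)^T$ and $\operatorname{tr}\pi(Y)=(N-1)\operatorname{tr}Y$. Thus, on symmetric matrices, $\pi$ preserves positive parts and multiplies ranks by $N-1$. The matrix $\Pi=\pi(I)$ is an orthogonal projection.

If $G_i(\mathbf a,\mathbf b)=1$, then

$$\pi(Y)(\mathbf a,\mathbf b)=\frac1\Gamma\sum_{a,b\in\{\pm e_1,\dots,\pm e_d\}}(J+Da^TS_ib)\,a^TYb=\frac{4D}\Gamma\langle S_i,Y\rangle. \tag{17}$$

Among the $\Delta$ words $\mathbf b$ with $G_i(\mathbf a,\mathbf b)=1$, the proportion having the letter $\alpha$ at position $l$ is $n_i(\mathbf a_l,\alpha)/L$. The sum of their vectors $b_l$ is therefore $\mu S_ia_l$, where $\mu=2D\Delta/L$. Hence

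$$G_i\Pi=\mu\,\pi(S_i)=\Pi G_i. \tag{18}$$

*The iteration.* Put $\gamma=4D\mu/\Gamma$. Since $\Delta\leqslant|W|$, we have $\gamma\leqslant4D^2\nu/J$. So $\gamma$ is admissible if $J$ is chosen large enough. This fixes $z_0$, and then $R$ and $R'$. Choose a rational $R''>2\nu\Delta\|z_0\|$, and define

$$X(v)=\mu\,\pi(S_0)+R''(I-\Pi)+\sum_iv^iG_i .$$

By (16) and (17), all entries of $X(v)$ on the support of $G_i$ equal $v^i$. The other entries do not depend on $v$, and we take them as the observed data. This proves (ii), and shows that $X(0)=P_{\mathcal D}0$.

By (18),

$$X(v)=\mu\,\pi(S(v))+(I-\Pi)\Big(R''I+\sum_iv^iG_i\Big). \tag{19}$$

For $\|v\|\leqslant2\|z_0\|$, the second summand is positive definite on the range of $I-\Pi$. Consequently,

$$P_{\mathcal C}X(v)=X(v)+\mu\,\pi\big((-S(v))_+\big).$$

By (17), the entries of this matrix on the support of $G_i$ equal

$$v^i+\gamma\langle S_i,(-S(v))_+\rangle=v^i-\gamma\langle A_i,A(z_0+v)_+\rangle .$$

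The projection $P_{\mathcal D}$ keeps these entries and restores the observed ones. This proves (i) by induction.

It follows that $Z_\infty=X(z_\infty-z_0)$. By (19), this matrix is PSD and its rank has the form stated in (iii). All objects above have elementary size and are computable in elementary time. □

### 6.2. The main theorem.

We can now prove the result announced in the introduction.

**Theorem 4.** *Consider PSD completion problems that have rational data, an observed diagonal and at least one solution. Run the CQ method (2) from zero in exact arithmetic. Then each of the questions* (Q1), (Q2), (Q3) *is TOWER-hard under elementary reductions. In particular, no algorithm that is correct on all such instances decides any of these questions in elementary time.*

**Proof.** Given $(e,n)$, apply Theorem 3 to each of the three systems of Theorem 2. The whole construction takes elementary time. In particular, $1/\gamma$ is bounded by an elementary function of $n$. So $\gamma\geqslant1/\operatorname{tow}(n)$ once $n$ exceeds an absolute constant, and Theorem 2 applies.

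For the first system, $\omega_\infty$ is a specified missing entry of $Z_\infty$. For the second, $\operatorname{rank}Z_\infty\leqslant r_0+r_1d$ if and only if $\operatorname{rank}A(z_\infty)\leqslant d$, with $d$ as in Theorem 2. For the third, $X$ is affine and injective, and

$$\|Z_{k+1}-Z_\infty\|\leqslant\|P_{\mathcal D}Z_k-Z_\infty\|\leqslant\|Z_k-Z_\infty\| .$$

Hence (2) has error $O(k^{-1/2})$ if and only if (3) does. In each case, the answer is positive exactly when $\chi(e,n)=0$. □

**Remark 2.** The hard instances have no positive definite completion. Let $Y$ be the diagonal matrix unit at the zero entry of a clock block. By (17), the nonzero PSD matrix $\pi(Y)$ vanishes at all missing positions. By (19), it is orthogonal to $X(0)$, and hence to every completion. Theorem 4 therefore makes no assertion about strictly feasible instances. We also do not know whether (Q1)–(Q3) are decidable at all.
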